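# The Limits of Marginal Pricing in Nonconvex Economies with a Prescribed Convex Sector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study economies on a Banach commodity space in which finitely many convex sets are prescribed and the remaining agents are arbitrary. To this convex sector we attach an index $\rho\in[0,2]$, which measures how far its approximate supporting prices are from being norm fragmented. Arbitrarily near every weak Pareto local optimum satisfying a net demand qualification, all the sets have a common $\varepsilon$-normal of norm one if $\varepsilon>2\rho$. One additional nonconvex agent can make this false for every $\varepsilon<\rho/6$. All such optima have a nonzero price in the basic normal cones if and only if $\rho=0$ and the sector is jointly normally compact. For a weak-star closed sector with free disposal in $L^\infty$, the index is twice the size of the largest bubble in a normalized supporting price.

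**Key words:** Second welfare theorem, Nonconvex economies, Extremal principle, Fragmentability, Normal compactness, Price bubbles

## 1. Introduction

This paper determines how far two hypotheses of the generalized second welfare theorem of Malcolm and Mordukhovich (2001) can be relaxed when one part of the economy is convex and known, while the rest is arbitrary. These hypotheses are the *Asplund property* of the commodity space and the *sequential normal compactness* (SNC) of one of the sets.

In convex economies, supporting prices come from separation. Debreu (1954) needed only an interior point of an aggregate set, and Bewley (1972) obtained countably additive prices on $L^\infty$ from Mackey continuity of preferences. For nonconvex economies in general spaces, Bonnisseau and Cornet (1988) obtained prices in Clarke's normal cone, and Jofré (2000) used abstract subdifferentials with a full calculus. Florenzano, Gourdel and Jofré (2006) replaced interiority by properness in Banach lattices.

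Malcolm and Mordukhovich (2001) obtained sharper prices, which are approximate Fréchet normals and their sequential limits. Such prices make every agent almost optimize locally. Their theorem needs normal compactness of *only one* set, but it needs the Asplund property of the *whole space*. This excludes $L^\infty$, $L^1$ and $C[0,1]$. To our knowledge, later versions of the underlying extremal principle keep this division. Outside Asplund spaces they either change the normal cone or require all the sets to be convex; see Fabian, Loewen and Mordukhovich (2006), Mordukhovich and Nam (2016), and Cuong and Kruger (2024).

The known converses concern the space. The extremal principle fails for some pair of sets in every non-Asplund space (Mordukhovich and Shao, 1996), and its exact form can fail without SNC (Mordukhovich, 2006, Section 2.2). These constructions are free to choose all the sets. They do not say whether a *given* consumer or net demand constraint guarantees prices.

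We answer that question for every finite family of convex sets, at weak Pareto local optima satisfying a net demand qualification. The worst pricing error over all choices of the other agents lies between $\rho/6$ and $2\rho$, where $\rho$ depends only on the given family. Exact prices are guaranteed precisely when $\rho=0$ and a joint form of SNC holds. Thus a single agent can supply the Asplund property as well as normal compactness, and neither resulting condition can be weakened. In $L^\infty$, for weak-star closed sets with free disposal, the conditions say that every supporting price of the family is countably additive.

Several ingredients have precedents. Tang (1999) localized the Asplund property to a single convex function, and Cascales, Pérez and Raja (2014) studied indices of fragmentability. Our existence proof uses the slicing argument of Namioka and Phelps (1975), together with the method of almost maximal directional derivatives as in Lindenstrauss and Preiss (2000). Our counterexample starts from support functions of nonfragmented sets, as in the construction of rough norms, and from weak-star null sequences, as in Borwein and Fabian (1993). Its main task is to join infinitely many such pieces, one for each scale, into a single agent compatible with the prescribed sets.

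Section 2 describes the model and defines the index. Section 3 develops the variational tools and the construction. Section 4 proves the welfare theorems and their converses.

We write $B$ and $B^*$ for the closed unit balls of a real Banach space $E\ne\{0\}$ and its dual. Open sets and cluster points in $E^*$ refer to the weak-star topology. Diameters and distances refer to the norm.

## 2. The Economic Model and Convex Sectors

We use the model of Malcolm and Mordukhovich (2001). There are $n\ge1$ consumers with preference sets $P_i(x)\not\ni x_i$, $m\geq 0$ firms with production sets $S_j$, and a net demand constraint set $W$. Fix a feasible allocation $(\bar x,\bar y)$, so that $\bar y_j\in S_j$ and $\bar w:=\sum_i\bar x_i-\sum_j\bar y_j\in W$. We always assume that $\bar x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$. We call
$$\bar x_i-P_i(\bar x),\qquad S_j-\bar y_j,\qquad W-\bar w$$
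the *adjustment sets* and list them as $A_l$, $l\in L$. Each closure $\Omega_l:=\operatorname{cl}A_l$ contains the origin. Adjustments $a_l\in A_l$ produce a feasible allocation preferred by all consumers exactly when $\sum_l a_l=0$.

DEFINITION 2.1. The allocation is a *qualified optimum* of radius $R\in(0,\infty]$ if
$$0\notin\sum_{l\in L}(A_l\cap RB)\tag{2.1}$$
and there are $r>0$ and $e_k\to0$ such that
$$\sum_{l\in L}(\Omega_l\cap rB)-e_k\subset\sum_{l\in L}(A_l\cap RB)\quad\text{for all }k.\tag{2.2}$$

For $R=\infty$, where $RB:=E$, these conditions are weak Pareto optimality and the net demand weak qualification of Malcolm and Mordukhovich. For local optima we also localize the right-hand side of (2.2). The two conditions then give
$$e_k\notin\sum_{l\in L}(\Omega_l\cap rB),\qquad e_k\to0.\tag{2.3}$$
Our existence proofs use only (2.3). They therefore also cover global Pareto optima under the net demand qualification of that paper.

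DEFINITION 2.2. A *convex sector* is a nonempty finite family $(A_l)_{l\in I}$ of convex adjustment sets. Each is assigned to a consumer, to a firm, or (at most one of them) to the net demand constraint. A *qualified completion* is an economy with a qualified optimum whose adjustment sets include this family. For $\delta\ge0$, the set of *$\delta$-prices* of the sector is
$$C_\delta:=\{p\in B^*\mid\langle p,a\rangle\le\delta\ \text{ for all }a\in\Omega_l\cap B,\ l\in I\}.$$
The sector has *free disposal* with respect to a closed convex cone $E_+$ if $A_{l_0}-E_+\subset A_{l_0}$ for some $l_0\in I$.

Every sector has free disposal with respect to $\{0\}$. The sets $C_\delta$ are convex and weak-star compact. As $\delta\downarrow0$ they decrease to $C_0$, the set of classical supporting prices of norm at most one.

DEFINITION 2.3. For a nonempty bounded set $C\subset E^*$, put
$$\operatorname{frag}C:=\sup_{\emptyset\ne D\subset C}\ \inf\{\operatorname{diam}V\mid V\text{ is nonempty and relatively open in }D\}.$$

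(i) The *index* of the sector is $\rho:=\inf_{\delta>0}\operatorname{frag}C_\delta\in[0,2]$.

(ii) The sector is *jointly normally compact* (JNC) if every weak-star null sequence $p_k\in C_{\delta_k}$ with $\delta_k\to0$ is norm null.

The space $E$ is Asplund if and only if $\operatorname{frag}B^*=0$, and $\operatorname{frag}Z=0$ for every weakly compact $Z\subset E^*$; see Namioka and Phelps (1975) and Namioka (1987). In particular, every sector in an Asplund space has index zero.

PROPOSITION 2.4. (i) *If $Z_1,Z_2\subset E^*$ are weak-star compact, then $\operatorname{frag}(Z_1+Z_2)\le\operatorname{frag}Z_1+\operatorname{frag}Z_2$.*

(ii) *If $\sum_{l\in I}\Omega_l$ has an interior point, then the sector is JNC.*

*Proof.* For (i), it suffices to consider weak-star closed sets $D\subset Z_1+Z_2$. Let $H$ be a minimal compact subset of $Z_1\times Z_2$ that the addition map $\pi$ sends onto $D$. Given $\gamma>0$, apply Definition 2.3 to the two coordinates in turn. This gives a nonempty relatively open set $O\subset H$ whose $i$-th projection has diameter less than $\operatorname{frag}Z_i+\gamma$. The set $D\setminus\pi(H\setminus O)$ is relatively open, lies in $\pi(O)$, and is nonempty by minimality. This proves (i).

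For (ii), Baire's theorem gives $N\geq1$ such that the closure of $\sum_{l\in I}(\Omega_l\cap NB)$ contains a ball $z+cB$. Hence $\langle p,z\rangle+c\|p\|\le|I|N\delta$ for all $p\in C_\delta$, which implies JNC. □

## 3. Generalized Normals and the Basic Construction

For $a\in\Omega$ and $\varepsilon\ge0$, the set $\hat N_\varepsilon(a;\Omega)$ of *$\varepsilon$-normals* consists of those $p\in E^*$ such that, for each $\varepsilon'>\varepsilon$,
$$\langle p,a'-a\rangle\le\varepsilon'\|a'-a\|\quad\text{for all }a'\in\Omega\text{ near }a.$$
*Fréchet normals* correspond to $\varepsilon=0$. The *basic normal cone* $N(a;\Omega)$ consists of the weak-star limits of sequences $p_k\in\hat N_{\varepsilon_k}(a_k;\Omega)$ with $a_k\to a$ and $\varepsilon_k\to0$.

DEFINITION 3.1. (i) The *pricing error* of an allocation is the infimum of the numbers $\varepsilon\geq0$ with the following property: for every $\gamma>0$ there are a unit vector $p\in E^*$ and points $a_l\in\Omega_l\cap\gamma B$ such that $p\in\hat N_\varepsilon(a_l;\Omega_l)$ for all $l\in L$.

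(ii) An *exact price* is a nonzero element of $\bigcap_{l\in L}N(0;\Omega_l)$.

The pricing error is always at most one. The conclusion of Theorem 4.1 in Malcolm and Mordukhovich (2001) implies that it is zero. The conclusion of their Theorem 4.4 is the existence of an exact price.

We use Ekeland's principle in the following form. Let $\psi$ be continuous and bounded below on a complete metric space. For every point $a$ and every $\gamma>0$ there is a point $b$ that minimizes $\psi+\gamma d(\cdot,b)$ and satisfies $\psi(b)+\gamma d(a,b)\le\psi(a)$.

PROPOSITION 3.2. *Let $\Omega$ be closed, let $a\in\Omega$, and suppose that*
$$\langle p,a'-a\rangle\le\varepsilon\|a'-a\|+\zeta\quad\text{for all }a'\in\Omega\cap(a+\tau B).$$
*If $\zeta<\gamma\tau$, then $p\in\hat N_{\varepsilon+\gamma}(b;\Omega)$ for some $b\in\Omega$ with $\|b-a\|\le\zeta/\gamma$.*

*Proof.* Apply Ekeland's principle to $\varepsilon\|\cdot-a\|-\langle p,\cdot-a\rangle$ on $\Omega\cap(a+\tau B)$. The resulting point satisfies $\|b-a\|\le\zeta/\gamma<\tau$, and $\langle p,a'-b\rangle\le(\varepsilon+\gamma)\|a'-b\|$ for $a'\in\Omega$ near $b$. □

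Recall that $\Omega$ is SNC at $0$ if every weak-star null sequence of Fréchet normals at points tending to $0$ is norm null. For convex sets, $\hat N_\varepsilon=\hat N_0+\varepsilon B^*$. By Proposition 3.2, a $\delta$-price with $0<\delta<1$ is therefore within $\sqrt\delta$ of a Fréchet normal to each $\Omega_l$, $l\in I$, at a point of $\sqrt\delta B$. Hence a sector is JNC if one of these sets is SNC at $0$.

The next proposition takes the place of the extremal principle. We write $v^\circ$ and $\partial_Cv$ for the generalized derivative and gradient of Clarke (1983).

PROPOSITION 3.3. *Let $v$ be Lipschitz on a nonempty open convex set $O\subset E$. Suppose that $\partial_Cv(t)\subset C$ for all $t\in O$, where $C\subset B^*$ is convex and weak-star compact and $\operatorname{frag}C<\eta$. Then there are $t\in O$ and $p\in C$ such that*
$$v(t+h)\ge v(t)+\langle p,h\rangle-\eta\|h\|\quad\text{for all small }h.\tag{3.1}$$

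*Proof.* Let $Q\subset C$ be the weak-star closed convex hull of $\bigcup_{t\in O}\partial_Cv(t)$. Its support function is $\sigma=\sup_{t\in O}v^\circ(t;\cdot)$. By the mean value inequality, $v(t')-v(t)\le\sigma(t'-t)$ for $t,t'\in O$.

We first find $u\in E$ and $\gamma>0$ such that the slice
$$S:=\{q\in Q\mid\langle q,u\rangle>\sigma(u)-\gamma\}$$
has diameter $\eta_1<\eta$. Let $X$ be the weak-star closure of the extreme points of $Q$. Choose an open set $V$ meeting $X$ with $\eta_0:=\operatorname{diam}(X\cap V)<\eta$, and an extreme point $q_0\in V$. Let $Q_1$ and $Q_2$ be the weak-star closed convex hulls of $X\cap V$ and $X\setminus V$.

If $Q_2=\emptyset$, take $u=0$. Otherwise $Q=\operatorname{conv}(Q_1\cup Q_2)$ by the Krein–Milman theorem, and $q_0\notin Q_2$ by Milman's converse. For $0<s<1$, the compact convex set
$$Q^s:=\{(1-\lambda)q_1+\lambda q_2\mid q_i\in Q_i,\ s\le\lambda\le1\}$$
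misses $q_0$, and $\operatorname{diam}(Q\setminus Q^s)\le\eta_0+4s$. For small $s$, separating $q_0$ from $Q^s$ gives the slice.

Fix $p\in S$. Considering $q\in S$ and $q\in Q\setminus S$ separately, we get
$$\sigma(u-h)\le\sigma(u)-\langle p,h\rangle+\eta_1\|h\|\quad\text{whenever }\|h\|=\gamma/2.$$
Put $\kappa:=(\eta-\eta_1)\gamma/2$. Some segment in $O$ in the direction $u$ has difference quotient greater than $\sigma(u)-\kappa$. Since $v$ is absolutely continuous on that segment, there is $t\in O$ at which $v'(t;u)$ exists and exceeds $\sigma(u)-\kappa$. For all small $s>0$, uniformly in $\|h\|=\gamma/2$, it follows that
$$v(t+sh)\ge v(t+su)-s\sigma(u-h)\ge v(t)+s\big(\langle p,h\rangle-\eta_1\|h\|-\kappa\big).$$
This is (3.1). □

We now construct a set whose normals at the $k$-th scale are controlled by a given set $D_k\subset B^*$. The passage between scales will be so slow that it barely affects the normals. Put
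$$\alpha_k:=k^{-k},\qquad r_1:=1,\qquad r_{k+1}:=r_k\exp(-1/\alpha_{k+1}).$$
For $r\in[r_{k+1},r_k]$, define the weights
$$\lambda_k(r):=\alpha_{k+1}\log(r/r_{k+1}),\qquad\lambda_{k+1}(r):=1-\lambda_k(r).$$
For $r\ge1$ put $\lambda_1(r):=1$. In both cases all other weights are zero. The function $\alpha(r):=\sum_k\lambda_k(r)\alpha_k$ is continuous, positive, nondecreasing and at most one. It tends to zero as $r\downarrow0$.

PROPOSITION 3.4. *Let $0\in K\subset E$, and let $E_+$ be a closed convex cone with $K-E_+\subset K$. Suppose that nonempty sets $D_k\subset B^*$, a unit vector $e$, and a number $\theta>0$ satisfy*
$$\langle q,x\rangle\le\tfrac14\alpha_kr_{k+1}(1+\|x\|),\qquad\langle q,e\rangle\ge\tfrac12\theta^k\tag{3.2}$$
*for all $k$, $q\in D_k$ and $x\in K$. Then there is an open set $U$ with $U-E_+\subset U$ and $0\in\Omega:=\operatorname{cl}U$ that has the following properties.*

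(a) *$U\cap(-K)=\emptyset$ and $\Omega\cap(-K)\subset-E_+$.*

(b) *$(\Omega\cap rB)-te\subset U$ for all sufficiently small $r,t>0$.*

(c) *For each $s>0$ there is $\gamma>0$ with the following property. If $y\in\Omega\cap\gamma B$, $p\in\hat N_\varepsilon(y;\Omega)$ and $\varepsilon'>\varepsilon$, then there are $r\in(0,s)$ and nonempty relatively open sets $V_k\subset D_k$ such that every $q\in\sum_k\lambda_k(r)V_k$ with $\|q\|>6\alpha(r)$ satisfies*
$$\|p-tq\|\le\varepsilon'+6\alpha(r)t\quad\text{for some }t\ge0.\tag{3.3}$$

*Proof.* Define
$$g_k(x):=\inf_{q\in D_k}\langle q,x\rangle,\qquad F(r,x):=\sum_k\lambda_k(r)\big(g_k(x)+\alpha_k\|x\|\big).$$
Put $f(x):=F(\|x\|,x)$ for $x\ne0$ and $f(0):=0$. Let
$$G:=\{x\mid f(x)<0\},\qquad U:=G-E_+.$$

Away from the nodes $r_k$ we have $|\partial_rF(r,x)|\le3\|x\|\alpha(r)/r$. Hence, for $r=\|x\|>0$ and all sufficiently small $h$,
$$\Big|f(x+h)-f(x)-\sum_k\lambda_k(r)\big(g_k(x+h)-g_k(x)\big)\Big|\le5\alpha(r)\|h\|.\tag{3.4}$$
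Each $g_k$ is 1-Lipschitz and $|f(x)|\le2\|x\|$. Thus $f$ is 6-Lipschitz and $U$ is open.

To prove (a), note that $\lambda_k(\|x\|)>0$ implies $\|x\|\ge r_{k+1}$. If also $x\in-K$, then (3.2) gives $g_k(x)\ge-\alpha_k\|x\|/2$. Therefore
$$f(x)\ge\tfrac12\alpha(\|x\|)\|x\|\quad\text{for all }x\in(-K)\setminus\{0\}.\tag{3.5}$$
Since $-K+E_+\subset-K$, the set $U$ misses $-K$. The same inclusion, (3.5) and the Lipschitz property show that
$$x_j\in G,\quad z_j\in E_+,\quad\operatorname{dist}(x_j-z_j,-K)\to0\quad\Longrightarrow\quad x_j\to0.\tag{3.6}$$
This gives $\Omega\cap(-K)\subset-E_+$. Since $0\in K$, it also shows that $x\in G$ is small whenever $x-z$ is small for some $z\in E_+$.

To prove (b), choose $k_0$ such that $\theta^k/2\ge6\alpha_k$ for $k\ge k_0$. For these $k$ and all $\tau>0$ we have $g_k(x-\tau e)\le g_k(x)-6\alpha_k\tau$. By (3.4), the upper derivative of $f$ at $x$ in the direction $-e$ is at most $-\alpha(\|x\|)$ when $0<\|x\|\le r_{k_0}$. The set of $\tau$ with $\|x-\tau e\|<t/4$ has length at most $t/2$. Integration gives
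$$f(x-te)\le f(x)-\tfrac t2\,\alpha(t/4)\quad\text{if }\|x\|\le r_{k_0}/2\text{ and }0<t\le r_{k_0}/2.\tag{3.7}$$
In particular $-te\in G$, so $0\in\Omega$.

Let $y\in\Omega$ be small, and write $y=\lim(x_j-z_j)$ with $x_j\in G$ and $z_j\in E_+$. Then (3.7) applies to $x_j$ for large $j$. Since $y+z_j-x_j\to0$, we get $y-te+z_j\in G$ for large $j$. This proves (b).

For (c), choose $\gamma$ so small that every such representation of a point $y\in\Omega\cap\gamma B$ has $\|x_j\|<s/2$ for large $j$. Fix $\varepsilon<\varepsilon_1<\varepsilon_2<\varepsilon'$. Since $\operatorname{cl}G-z_j\subset\Omega$, there is $\tau_0>0$ such that, for large $j$,
$$\langle p,x'-x_j\rangle\le\varepsilon_1\|x'-x_j\|+(\varepsilon_1+\|p\|)\|x_j-z_j-y\|$$
for all $x'\in\operatorname{cl}G\cap(x_j+\tau_0B)$. Proposition 3.2 gives $x\in\operatorname{cl}G$ with $\|x\|<s$ and $p\in\hat N_{\varepsilon_2}(x;\operatorname{cl}G)$.

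If $x\ne0$, put $r:=\|x\|$, take $\tau>0$ small, and set
$$V_k:=\{q\in D_k\mid\langle q,x\rangle<g_k(x)+\alpha(r)\tau\}.$$
If $x=0$, put $r:=\tau:=r_j$ for a large $j$, and $V_k:=D_k$. In both cases
$$f(x+\tau h)\le\tau\big(\langle q,h\rangle+6\alpha(r)\big)\quad\text{for }\|h\|=1\text{ and }q\in\sum_k\lambda_k(r)V_k.$$
This follows from (3.4) and $f(x)\le0$ in the first case, and from the definition of $f$ in the second. Since $\tau$ is small, the normal inequality at $x$ yields
$$\langle q,h\rangle+6\alpha(r)\|h\|<0\quad\Longrightarrow\quad\langle p,h\rangle\le\varepsilon'\|h\|.$$
If $\|q\|>6\alpha(r)$, the strict inequality has a solution. The convex Lagrange multiplier rule then gives $t\ge0$ such that
$$\varepsilon'\|h\|-\langle p,h\rangle+t\big(\langle q,h\rangle+6\alpha(r)\|h\|\big)\ge0\quad\text{for all }h\in E.$$
This is (3.3). □

Property (b) says that the new agent has a fixed desirability direction. It lets us attach the agent to any convex sector.

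PROPOSITION 3.5. *Let a convex sector have free disposal with respect to $E_+$, and let $1\le R<\infty$. Suppose that $D_k\subset C_{\delta_k}$, where $\delta_k\to0$, and that there are $p_k\in D_k$ with $\inf_k\|p_k\|>0$. After passing to a subsequence and to nonempty relatively open subsets of the $D_k$, Proposition 3.4 provides a set $U$ for which the following hold.*

(i) *Adding one consumer with adjustment set $U$ gives a qualified completion of radius $R$. If the sector has no net demand set, we take $W=\{\bar w\}$.*

(ii) *If the sector contains a consumer and $0\notin\sum_{l\in I}A_l$, one may instead add a firm with adjustment set $\operatorname{cl}U$.*

(iii) *If $|I|=1$, these completions are qualified with radius $\infty$.*

*Proof.* Put $K:=\Omega_{l_0}+\sum_{l\in I\setminus\{l_0\}}(\Omega_l\cap RB)$, so that $K-E_+\subset K$. By convexity, $\langle q,a\rangle\le\delta\max\{1,\|a\|\}$ for $q\in C_\delta$, $a\in\Omega_l$ and $l\in I$. Hence
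$$\langle q,x\rangle\le2|I|R\delta(1+\|x\|)\quad\text{for all }q\in C_\delta,\ x\in K.$$
Pass to a subsequence with $\delta_k\le\alpha_kr_{k+1}/(8|I|R)$. This bound decreases in $k$, so the first inequality in (3.2) also holds for every further subsequence.

We next arrange that $\langle p_k,e\rangle\ge\theta^k$ for some unit vector $e$ and some $\theta>0$. If $(p_k)$ is not weak-star null, this clearly holds along a subsequence. Otherwise choose $c\in(0,1/4)$ and $z_k\in B$ with $\langle p_k,z_k\rangle\ge4c$. Select a subsequence inductively so that $|\langle p_k,\sum_{j<k}c^jz_j\rangle|\le c^{k+1}$. Then $z:=\sum_{j\ge1}c^jz_j\in B$ satisfies
$$\langle p_k,z\rangle\ge4c^{k+1}-c^{k+1}-\frac{c^{k+1}}{1-c}\ge c^{2k}.$$
Take $e:=z/\|z\|$ and $\theta:=c^2$. In either case, replacing $D_k$ by $\{q\in D_k\mid\langle q,e\rangle>\theta^k/2\}$ gives (3.2).

For the added consumer, (2.1) follows from $U\cap(-K)=\emptyset$. For the added firm, suppose that $a+\sum_{l\in I}a_l=0$ with $a\in\operatorname{cl}U$ and $a_l\in A_l\cap RB$. Then $a\in-E_+$ by (a), so $a_{l_0}+a\in A_{l_0}$. This contradicts $0\notin\sum_{l\in I}A_l$.

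To verify (2.2), take $r$ and $t$ small. By (b), every $a\in\operatorname{cl}U\cap rB$ satisfies $a-te\in U\cap\operatorname{int}B$. We can therefore approximate the points $a_l\in\Omega_l\cap rB$ by points of $A_l\cap B$ and absorb the errors in $a-te$. Thus (2.2) holds with $e_k=t_ke$ and $t_k\downarrow0$.

If $|I|=1$, then $K=\Omega_{l_0}$ involves no truncation, which gives (iii). □

## 4. Second Welfare Theorems and Their Converses

Throughout this section we fix a convex sector with index $\rho$. We first bound the pricing error from both sides. We then characterize exact pricing and compute the index in $L^\infty$.

THEOREM 4.1. *Consider any qualified completion. Let $\delta>0$ and $\operatorname{frag}C_\delta<\eta<1$. Then for every $\gamma>0$ there are $p\in C_\delta$ and $a_l\in\Omega_l\cap\gamma B$ such that*
$$\|p\|\ge1-\eta-\gamma,\qquad p\in\hat N_{\eta+\gamma}(a_l;\Omega_l)\quad\text{for all }l\in L.\tag{4.1}$$
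*The pricing error of every qualified completion is at most $2\rho$.*

*Proof.* We may assume $r\le1$ in (2.3). Choose $\beta>0$ with $3\beta\le\min\{\gamma,r\}$ and $6\beta\le\delta r$. Take $e\notin\sum_l(\Omega_l\cap rB)$ with $\|e\|\le\beta^2$. Equip $X:=\prod_l(\Omega_l\cap rB)$ with the sum norm. Ekeland's principle, started at the origin, gives $b\in X$ with $\|b\|\le\beta$ and
$$\Big\|e-\sum_la_l\Big\|+\beta\|a-b\|\ge d:=\Big\|e-\sum_lb_l\Big\|\quad\text{for all }a\in X.\tag{4.2}$$
Here $0<d\le\beta^2$. Define
$$\Phi(t,a):=\Big\|t-\sum_la_l\Big\|+2\beta\|a-b\|,\qquad v(t):=\inf_{a\in X}\Phi(t,a).$$
The function $v$ is 1-Lipschitz and $v(e)=d$.

Let $O$ be the open ball of radius $d/8$ about $e$. If $t\in O$ and $\Phi(t,a)\le v(t)+d/8$, then $\Phi(t,a)\le5d/4$. On the other hand, (4.2) gives $\|t-\sum_la_l\|+\beta\|a-b\|\ge7d/8$. Hence $\beta\|a-b\|\le3d/8$, and so
$$\|a\|\le2\beta,\qquad\Big\|t-\sum_la_l\Big\|\ge d/2.\tag{4.3}$$

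Take such a pair $(t,a)$, an index $l\in I$, a point $w\in\Omega_l\cap B$, and $0<s<1$. By convexity, replacing $a_l$ by $(1-s)a_l+srw$ gives a point $a'\in X$. It satisfies
$$\Phi(t+srw,a')\le\Phi(t,a)+s\|a_l\|+4\beta sr\le\Phi(t,a)+6\beta s.$$
Thus $v(t+srw)\le v(t)+6\beta s$ for all $t\in O$. It follows that $v^\circ(t;w)\le6\beta/r\le\delta$, so $\partial_Cv(t)\subset C_\delta$ on $O$.

Proposition 3.3 now gives $t\in O$, $p\in C_\delta$ and $\tau\in(0,d/2]$ such that (3.1) holds for $\|h\|\le\tau$. Put $\zeta:=\min\{d/8,\beta\tau/2\}$, and choose $a\in X$ with $\Phi(t,a)\le v(t)+\zeta$. Let $h$ have length $\tau$ and point from $t$ toward $\sum_la_l$. By (4.3),
$$v(t+h)\le v(t)+\zeta-\tau.$$
Comparison with (3.1) yields $\|p\|\ge1-\eta-\beta$.

Next let $l\in L$, $a_l'\in\Omega_l\cap(a_l+\tau B)$ and $h:=a_l'-a_l$. Then $\|a_l'\|\le3\beta\le r$. Changing only the $l$-th coordinate gives $v(t+h)\le v(t)+\zeta+2\beta\|h\|$. By (3.1),
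$$\langle p,h\rangle\le(\eta+2\beta)\|h\|+\zeta.$$
Proposition 3.2 shows that $p$ is an $(\eta+3\beta)$-normal to $\Omega_l$ at a point of $3\beta B$. This proves (4.1).

If $\rho<1/2$, normalize $p$ and let $\gamma\downarrow0$ and $\eta\downarrow\rho$, choosing $\delta$ accordingly. The pricing error is then at most $\rho/(1-\rho)\le2\rho$. If $\rho\ge1/2$, the bound is trivial. □

The next theorem shows that this estimate is sharp up to a universal factor for *every* sector of positive index.

THEOREM 4.2. *Suppose that $\rho>0$, and let $1\le R<\infty$. There is a qualified completion of radius $R$, with just one additional agent, whose pricing error is at least $\rho/6$. The closed adjustment set $\Omega$ of this agent satisfies $N(0;\Omega)=\{0\}$.*

*If the sector has free disposal with respect to $E_+$, the agent can be chosen to have it too. The agent can be a firm under the assumptions of Proposition 3.5(ii). The optimum is global if $|I|=1$.*

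*Proof.* Choose nonempty sets $D_k\subset C_{1/k}$ all of whose nonempty relatively open subsets have diameter greater than $(1-2^{-k})\rho$. Each contains an element of norm at least $\rho/4$. The diameter property survives passage to subsequences and to nonempty relatively open subsets. Take the completion given by Proposition 3.5.

Fix $0\leq\varepsilon<\varepsilon'<\varepsilon''<\rho/6$. Put $c:=3\varepsilon''/2$ and choose $\eta\in(4c,\rho)$. Take $s>0$ so small that
$$6\alpha(s)<c,\qquad\varepsilon'+\frac{12\alpha(s)}{c-6\alpha(s)}\le\varepsilon'',\tag{4.4}$$
and that $(1-2^{-k})\rho>\eta$ whenever $\lambda_k$ is nonzero somewhere on $(0,s)$. Let $\gamma$ be given by Proposition 3.4(c). We claim that $\Omega$ has no $\varepsilon$-normal of norm one at any point of $\Omega\cap\gamma B$.

Suppose that $p$ is such a normal, and take $r$ and $V_k$ from Proposition 3.4(c). Some index $k$ has $\lambda_k(r)\ge1/2$. Fix an element of each other $V_j$. We can then choose an element of $V_k$ so that the resulting point $q\in\sum_j\lambda_j(r)V_j$ satisfies
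$$\operatorname{dist}(q,[0,2]p)>c.\tag{4.5}$$
Indeed, otherwise $V_k$ would lie within distance $2c<\eta/2$ of a compact segment. Finitely many closed balls of radius $\eta/2$ would then cover $V_k$. These balls are weak-star closed, so one of them would contain a nonempty relatively open subset of $V_k$. This contradicts the diameter property of $D_k$.

By (4.5), $\|q\|>c$, so (3.3) holds for some $t\ge0$. It gives $t(c-6\alpha(s))\le1+\varepsilon'\le2$. Hence $\|p-tq\|\le\varepsilon''$ by (4.4). Since $\|q\|\le1$ and $\varepsilon''<1/3$, we have $t\ge2/3$. Thus $p/t\in[0,2]p$ and $\|q-p/t\|\le c$, contrary to (4.5).

This proves the claim and the lower bound. The claim also shows, after normalization, that every sequence of $\varepsilon_j$-normals with $\varepsilon_j\to0$, taken at points tending to $0$, is norm null. Therefore $N(0;\Omega)=\{0\}$. □

We do not claim that the constants $1/6$ and $2$ are optimal. The condition $\rho=0$, however, is exact.

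THEOREM 4.3. (i) *Every qualified completion has pricing error zero if and only if $\rho=0$.*

(ii) *Every qualified completion has an exact price if and only if $\rho=0$ and the sector is JNC.*

*Proof.* Assertion (i), and the necessity of $\rho=0$ in (ii), follow from Theorems 4.1 and 4.2.

Suppose that $\rho=0$ and the sector is JNC. Theorem 4.1 gives prices $p_k\in C_{\delta_k}$ with $\delta_k\to0$ and $\|p_k\|\to1$. They are $\varepsilon_k$-normals to all the $\Omega_l$ at points tending to $0$, with $\varepsilon_k\to0$.

Their set $D$ of cluster points lies in $C_0$, and $\operatorname{frag}C_0=0$. Choose an open set $V$ such that $D\cap V$ is nonempty and has diameter less than one. Let $V'\subset V$ be a closed neighborhood of a point of $D\cap V$. The terms lying in $V'$ form a subsequence whose cluster set has diameter less than one. Repeat this with the bounds $1/2,1/3,\dots$ and diagonalize. The resulting subsequence has a single cluster point $p$, so it converges to $p$ by compactness. JNC gives $p\ne0$, and hence $p$ is an exact price.

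Now suppose that JNC fails. After normalization, there is a weak-star null sequence of unit vectors $p_k\in C_{\delta_k}$ with $\delta_k\to0$. Choose $z_j\in B$ with $\langle p_j,z_j\rangle\ge9/10$. Pass to a subsequence with $|\langle p_k,z_j\rangle|\le1/20$ for $k>j$. Then
$$\|\lambda p_j+(1-\lambda)p_k\|\ge\tfrac14\quad\text{for }j<k\text{ and }0\le\lambda\le1.\tag{4.6}$$
For $\lambda\ge1/3$ this follows by evaluation at $z_j$, and for $\lambda\le1/3$ by the triangle inequality. Apply Proposition 3.5 with $D_k=\{p_k\}$.

Let $\pi_j\in\hat N_{\varepsilon_j}(y_j;\Omega)$ converge weak-star to $\pi$, where $y_j\to0$ and $\varepsilon_j\to0$. For large $j$, Proposition 3.4(c) and (4.6) give $s_j\to0$ and $t_j\ge0$ such that
$$\|\pi_j-t_jq_j\|\le\varepsilon_j+\tfrac1j+6\alpha(s_j)t_j,\qquad q_j:=\sum_k\lambda_k(s_j)p_k.$$
The sequence $(\pi_j)$ is bounded and $\|q_j\|\ge1/4$, so $(t_j)$ is bounded. Since $(q_j)$ is weak-star null, $\pi=0$. Thus $N(0;\Omega)=\{0\}$, and this completion has no exact price. □

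When the SNC set is convex, Theorem 4.3(ii) contains the exact theorem of Malcolm and Mordukhovich (2001) for qualified optima. It goes further even in Asplund spaces, since by Proposition 2.4(ii) an interior point of the *sum* of the convex sets suffices.

Their approximate theorem is stated with Fréchet normals. Outside Asplund spaces, the passage to $\varepsilon$-normals cannot in general be avoided.

PROPOSITION 4.4. *Suppose that $E$ is not Asplund and that $C_0$ contains linearly independent prices $p$ and $q$. Then there is a qualified completion in which one closed adjustment set has no nonzero Fréchet normal at any point near $0$.*

*Proof.* Put $Z:=\ker p\cap\ker q$. Choose $e,e'$ so that $p$ and $q$ take the values $t+s$ and $t-s$ at $te+se'+z$, where $z\in Z$. The space $Z$ is not Asplund, so it has an equivalent norm $\|\cdot\|_0$ that is nowhere Fréchet differentiable (Deville, Godefroy and Zizler, 1993, Section I.5). Add a consumer with adjustment set
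$$U:=\{te+se'+z\mid t<|s|\min\{\tfrac12+\|z\|_0,1\}\}.$$
On $-\sum_{l\in I}\Omega_l$ we have $t\ge|s|$, so (2.1) holds with $R=\infty$. Since $\operatorname{cl}U-\tau e\subset U$ for all $\tau>0$, condition (2.2) follows as in Proposition 3.5.

Near $0$, the set $\operatorname{cl}U$ is the hypograph of the locally Lipschitz function $|s|(\frac12+\|z\|_0)$. A nonzero Fréchet normal would give a Fréchet supergradient of this function. At $s=0$ this is prevented by the convex kink in $s$. At $s\ne0$ it would make $\|\cdot\|_0$ Fréchet differentiable at $z$. □

Finally, let $E=L^\infty(\mu)$ for a probability measure $\mu$, with its usual cone $E_+$. This includes $\ell^\infty$. Prices are bounded finitely additive measures. Following Gilles and LeRoy (1992), we call the purely finitely additive part of a price $p$ its *bubble*. Its norm is $\operatorname{dist}(p,L^1)$. Put
$$b:=\sup_{p\in C_0}\operatorname{dist}(p,L^1).$$

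THEOREM 4.5. *Let a convex sector in $L^\infty(\mu)$ have free disposal with respect to $E_+$. Then it is JNC and $\rho\le2b$. If the sets $\Omega_l$, $l\in I$, are also $\sigma(L^\infty,L^1)$-closed, then*
$$\rho=2b.$$
*In that case every qualified completion has an exact price if and only if $C_0\subset L^1$.*

*Proof.* We have $-E_+\subset\Omega_{l_0}$. This gives JNC by Proposition 2.4(ii), and it gives $\|p^-\|\le\delta$ for $p\in C_\delta$.

Fix $c>b$. We claim that there are $\delta>0$ and $N$ such that
$$\|(p-N\mu)^+\|=\sup_T\big(p(T)-N\mu(T)\big)\le c\quad\text{for all }p\in C_\delta.$$
Otherwise there are $p_k\in C_{1/k}$ and measurable sets $T_k$ with $p_k(T_k)>2^k\mu(T_k)+c$. Then $\mu(T_k)\le2^{-k}$. The sets $H_j:=\bigcup_{k\ge j}T_k$ satisfy $\mu(H_j)\to0$ and $p_k(H_j)\ge c-1/k$ for $k\ge j$. Any cluster point $p\in C_0$ has $p(H_j)\ge c$ for all $j$. Thus $\operatorname{dist}(p,L^1)\ge c$, a contradiction.

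The claim persists when $\delta$ is decreased. Writing $p=(p^+\wedge N\mu)+(p-N\mu)^+-p^-$, we get
$$C_\delta\subset[0,N\mu]+(c+\delta)B^*.$$
The order interval is weakly compact. Proposition 2.4(i) gives $\operatorname{frag}C_\delta\le2(c+\delta)$, and hence $\rho\le2b$.

Now assume weak-star closedness. For $\delta>0$, the set $C_\delta$ is the polar of
$$\operatorname{conv}\Big(B\cup\bigcup_{l\in I}\delta^{-1}(\Omega_l\cap B)\Big),$$
which is $\sigma(L^\infty,L^1)$-compact. The bipolar theorem, applied to the pairs $(L^1,L^\infty)$ and $(E^*,E)$, shows that $C_\delta\cap L^1$ is weak-star dense in $C_\delta$.

Let $0<c<b$, and choose $p\in C_0$ with $\operatorname{dist}(p,L^1)>c$. Since $p\geq0$, we have $\|(p-k\mu)^+\|>c$ for every $k$. So there are sets $T_k$ with $\mu(T_k)\le1/k$ and $p(T_k)>c$. By density, choose $f_k\in C_{1/k}\cap L^1$ with $\int_{T_k}f_k\,d\mu>c$.

We use the Kadec–Pełczyński splitting lemma (Albiac and Kalton, 2006, Section 5.2). It states that a bounded sequence in $L^1$ has a subsequence of the form $g_k+h_k$, where $(g_k)$ is uniformly integrable and the $h_k$ have disjoint supports. Pass to such a subsequence of $(f_k)$ for which $g_k$ also converges weakly. Then $\liminf\|h_k\|\ge c$.

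Let $D\subset C_0$ be the cluster set of $(f_k)$, and let $V$ be an open set meeting $D$. Infinitely many $f_k$ lie in a closed subset of $V$. Divide their indices into infinite sets $J_1$ and $J_2$, and take cluster points $q_1,q_2\in D\cap V$ along them. The function
$$x:=\sum_{k\in J_1}\operatorname{sign}h_k-\sum_{k\in J_2}\operatorname{sign}h_k$$
belongs to $B$ and satisfies $\langle q_1-q_2,x\rangle\ge2c$. Hence $\rho\ge\operatorname{frag}C_0\ge2c$. This proves $\rho=2b$, and Theorem 4.3 gives the last assertion. □

One convex consumer of Bewley's type is therefore enough.

COROLLARY 4.6. *Let $(\bar x,\bar y)$ be a weak Pareto local optimum in $L^\infty(\mu)$, with $\bar x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$. Suppose that one consumer has $\bar x_i\ge c\mathbf 1$ for some $c>0$. Suppose also that this consumer's preference set $P\subset E_+$ is convex, is relatively open in $E_+$ for the Mackey topology $\tau(L^\infty,L^1)$, and satisfies $P+E_+\subset P$. Then there is an exact price in $L^1_+$, whatever the other sets are.*

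*Proof.* Take this consumer as the sector. For $t>0$ we have $\operatorname{cl}P+t\mathbf 1\subset\operatorname{int}P$, so (2.2) holds by the approximation argument of Proposition 3.5.

We follow Bewley (1972) to show that $b=0$. Let $p\in C_0$, so that $p\ge0$, and let $\mu(T_k)\to0$. Take $x\in P$ with $\|x-\bar x_i\|\le\gamma\le c/2$. The points $x-\frac c2\mathbf 1_{T_k}\in E_+$ converge to $x$ in the Mackey topology, so they eventually belong to $P$. Since $p$ supports $P$ at $\bar x_i$, we get $\limsup p(T_k)\le2\gamma/c$. As $\gamma$ is arbitrary, $p\in L^1$.

Theorems 4.5 and 4.3 now give an exact price. After normalization it belongs to $C_0\subset L^1_+$. □

EXAMPLE 4.7. In $\ell^\infty$, consider a single consumer at $\bar x=\mathbf 1$ with utility
$$u(x)=(1-\beta)\sum_{t\ge1}2^{-t}x_t+\beta\inf_tx_t,\qquad x\geq0,\quad0\le\beta<1.$$
Such preferences are studied by Araujo, Novinski and Páscoa (2011). The closed preference set is weak-star closed. Its supporting prices of norm one are $(1-\beta)(2^{-t})_t+\beta\nu$, where $\nu$ ranges over the finitely additive probabilities. Thus $b=\beta$ and $\rho=2\beta$.

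For $\beta=0$, every qualified completion has an exact price. For each $\beta>0$, Theorem 4.2 provides one closed production set with free disposal for which $\bar x$ is globally Pareto optimal, the pricing error is at least $\beta/3$, and no exact price exists. The preference and production sets are both epi-Lipschitzian. Hence the Mackey condition in Corollary 4.6 cannot be dropped, even under the classical interiority assumptions.
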